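# Global Similarity and the Limits of Collecting Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that keeps all cases and answers each query from the most similar $k$-tuple of cases is shown not to be universal, for any $k$. There is a class of containment decision list languages, of VC dimension at most 18, on which every similarity measure of arity $k$ has worst-case expected error $\Omega(1/(k\log k))$, however many examples are presented. Error $O(1/k)$ is attainable. In contrast, an ***operationally incremental*** learner that may decline cases reaches every accuracy with a fixed arity, on every PAC learnable class.

## 1 Introduction

*Jantke* [Jan93] distinguishes two restrictions on a learner. An **informationally incremental** learner cannot consult past examples. An **operationally incremental** learner may consult them, but it can change its case base only by adding the case currently presented. He shows that containment decision lists cannot be identified in the latter way with similarity measures supported on the substring relation. He closes by suggesting a stronger tool, a **global similarity** that relates more than two objects at once.

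Behind this suggestion is the question whether case-based learning is a normal form for learning in general. For recursive functions, a result of this kind was obtained in [Jan92]. We ask the question for distribution-free (PAC) learning and for the plainest case-based method, which keeps every case and retrieves the most similar ones. *Does this method become universal once similarity is global?*

There are reasons to expect so. Global similarity covers nearest neighbour rules in arbitrary metrics, support vector machines in fixed dimension, and any bounded sequence of retrievals followed by arbitrary processing. It also suffices for every class with a finite mistake bound.

Nevertheless, the answer is negative. Let $k$ be the number of stored cases that a measure may relate to the query.

- On every class of VC dimension $d$, keeping all cases achieves expected error at most $4d/k$ (Theorem 1).
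- On every such class, an operationally incremental learner that *selects* its cases achieves arbitrarily small error with one fixed $k$ (Theorem 2).
- On a single class of VC dimension at most 18, keeping all cases leaves expected error $\Omega(1/(k\log k))$ for every measure and every sample size. A positive error remains even if the best of $J$ measures is chosen with knowledge of the target (Theorem 3).

The last statement is the main result. Up to a logarithmic factor, retrieval from an unlimited case base does no better on this class than an ordinary learner does with $k$ examples.

The closest earlier work is of three kinds. *Globig, Jantke, Lange* and *Sakakibara* [GJLS97] study representation and learning in the limit with pairwise measures. The lower bounds in [HLT22] and [DPR24] concern nearest neighbour representations under the Euclidean or Hamming distance. Finally, several restricted forms of sample compression have been studied, including order compression schemes [DKSS16] and stable schemes. For stable schemes, a quadratic lower bound in the VC dimension is proved in [HS26a], and an exponential one due to *Wu* is reported in [HS26b]. Such bounds do not apply to retrieval. A compression scheme uses one subset for all queries, whereas retrieval may use a different subset for each query.

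## 2 Incremental Learning with Global Similarity

This chapter fixes the concepts and derives the two positive results from known theorems. Computability of measures and learners is neither assumed nor claimed.

### 2.1 Global Similarity Measures

Words are taken over a finite alphabet. A *case* is a pair $(w,\ell)$ of a word and a label $\ell\in\{0,1\}$. A *case base* is a finite set of cases.

**Definition 1**

A *similarity measure of arity* $k$ assigns a number $\sigma(T,c)\in[0,1]$ to every set $T$ of at most $k$ cases and every case $c$. For a case base $\mathbf{CB}$, put

$$\sigma^*(\mathbf{CB},c)=\max\{\sigma(T,c): T\subseteq \mathbf{CB},\ |T|\le k\}, \tag{1}$$

$$w\in \mathbf L(\mathbf{CB},\sigma)\quad\textbf{if and only if}\quad \sigma^*(\mathbf{CB},(w,1))>\sigma^*(\mathbf{CB},(w,0)). \tag{2}$$

The semantics in Definition 8 of [Jan93] is an instance with $k=1$.

Consider a *retrieval procedure* with $h$ rounds. Each round returns the best set of at most $k$ stored cases, under a linear order that depends on the query and on the earlier results. The answer is any function of the query and the results. Such a procedure is realized by a measure of arity $hk$, as follows.

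For a query $w$, order the sets $T$ of at most $hk$ cases lexicographically by the results of the procedure on $T$, breaking ties in a fixed way. The best $T\subseteq\mathbf{CB}$ produces the same results as $\mathbf{CB}$. The order is countable and hence embeds in $(0,1)$. Let $\sigma(T,(w,\ell))$ be the image of $T$ if the procedure answers $\ell$ on $T$, and $0$ otherwise.

### 2.2 Collecting and Selecting Cases

Let $L$ be a target language and $\mu$ a distribution on words. Examples are drawn independently from $\mu$ and labelled by $L$. The set of the first $m$ examples is denoted by $S_m$. We write

$$\mathrm{err}(\mathbf{CB},\sigma)=\mu\bigl(L\,\triangle\,\mathbf L(\mathbf{CB},\sigma)\bigr).$$

**Definition 2**

A class $\mathcal C$ is *learnable by collecting* **if and only if** there are $k$ and $J$ with the following property. For every $\varepsilon>0$ there are $m\ge1$ and a set $\Sigma$ of at most $J$ measures of arity $k$ such that, for all $L\in\mathcal C$ and all $\mu$,

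$$\mathbb E\,\min_{\sigma\in\Sigma}\mathrm{err}(S_m,\sigma)\le\varepsilon. \tag{3}$$

The class is *learnable by selecting* **if and only if** there are $k$ and a finite set $\Sigma$ of measures of arity $k$ with the following property. For every $\varepsilon>0$ there are $m$ and a learner whose expected error after $m$ examples is at most $\varepsilon$, for all $L\in\mathcal C$ and all $\mu$. The learner may look back at all examples. Its case bases satisfy

$$\mathbf{CB}_0=\emptyset,\qquad \mathbf{CB}_n\subseteq\mathbf{CB}_{n+1}\subseteq\mathbf{CB}_n\cup\{(w_{n+1},\ell_{n+1})\},\qquad |\mathbf{CB}_m|\le k, \tag{4}$$

and it finally chooses some $\sigma\in\Sigma$.

The first notion is deliberately generous. The measures may depend on $\varepsilon$, and the minimum in (3) covers every way of tuning within $\Sigma$. Some limit on tuning is necessary, since otherwise the measure could simply encode the target.

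### 2.3 Classical Results and Their Consequences

A class of languages is PAC learnable exactly when its VC dimension is finite [BEHW89]. Two further theorems are needed.

**Fact 1** ([HLW94]) Let $\mathcal C$ have VC dimension $d$. For every finite set $Y$ of words there is a rule $P_Y$ that predicts the label of any $w\in Y$ from the labels of $Y\setminus\{w\}$ and that errs, for each $L\in\mathcal C$, on at most $d$ words of $Y$.

**Fact 2** ([MY16]) Let $\mathcal C$ have finite VC dimension. There are $k$, a finite set $I$, and languages $\rho(T,i)$, for sets $T$ of at most $k$ cases and $i\in I$, with the following property. Every finite set $S$ of cases of a language in $\mathcal C$ is consistent with $\rho(T,i)$ for some $T\subseteq S$ and $i\in I$.

For any such map $\rho$, a union bound [LW86] shows that some $\rho(T,i)$ with $T\subseteq S_m$ is consistent with $S_m$ and has error above $\varepsilon$ with probability at most

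$$|I|(m+1)^k(1-\varepsilon)^{m-k}. \tag{5}$$

As an illustration, every class of finite Littlestone dimension $l$ is learnable by collecting. Retrieve the set $T$ minimizing $2l(T)+|T|$, where $l(T)$ is the Littlestone dimension of the subclass consistent with $T$. Comparison with the empty set gives $|T|\le 2l$. The standard optimal prediction [Lit88] for this subclass is right on all stored cases, because adding a mispredicted case would lower $l(T)$. So (5) applies.

**Theorem 1**

Let $\mathcal C$ have VC dimension $d$, and let $k\ge2$. There is a measure $\sigma$ of arity $k$ with $\mathbb E\,\mathrm{err}(S_m,\sigma)\le 4d/k$ for all $m\ge k$, all $L\in\mathcal C$, and all $\mu$.

**Proof:** Put $h=\lfloor k/2\rfloor$. Fix a linear order on words and read it cyclically. For a query $w$, retrieve the $h$ nearest stored cases in each direction, starting at $w$ itself. This takes $2h$ rounds of arity 1. If $w$ is stored, return its label.

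Otherwise, let $Y$ consist of $w$ and the stored words. If $|Y|\le h$, apply $P_Y$. If not, take a majority vote of the rules $P_Z$ over the $h+1$ windows $Z$ of $h+1$ cyclically consecutive words of $Y$ that contain $w$. Windows are counted by their starting points. Only retrieved cases are used.

For fixed $Y$, each of the $|Y|$ windows causes at most $d$ wrong votes. Hence at most $\max\{d,\,2d|Y|/(h+1)\}$ words of $Y$ are misclassified when left out. Apply this to the set of $m+1$ random words. By symmetry, the last of them is misclassified with probability at most $2d/(h+1)\le4d/k$. ∎

**Theorem 2**

Every class of finite VC dimension is learnable by selecting.

**Proof:** Take $k,I,\rho$ from Fact 2. Enlarge $I$ so that an index also specifies which members of $T$, listed in a fixed order, are to be used. Let $\sigma_i(T,(w,\ell))$ be $(|T|+1)/(k+1)$ if $\rho(T,i)$ gives $w$ the label $\ell$, and $0$ otherwise. Then $\mathbf L(\mathbf{CB},\sigma_i)=\rho(\mathbf{CB},i)$ whenever $|\mathbf{CB}|\le k$.

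Call a sequence of $k$ cases *good* if it yields error at most $\varepsilon/4$ with some index. By (5), there is $m_0$, independent of $L$ and $\mu$, such that $m_0$ examples contain a good subsequence with probability at least $1/2$. Thus a random sequence is good with probability at least $\gamma=m_0^{-k}/2$. Put $\gamma_j=4^{-j}\gamma/2$.

The learner first watches $m_1$ examples. A sequence is *approved* if, with some index, it errs on at most an $\varepsilon/2$ fraction of them. For a sequence $T$ of length at most $k$, let $p(T)$ be the probability that a random completion of $T$ to length $k$ is approved. The learner next watches $m_2$ sequences of $k$ examples and uses them to form empirical estimates $\hat p(T)$.

Finally it reads $k$ segments of $m_3$ examples each. In segment $j$, having selected $T$ so far, it stores the first case $c$ with $\hat p(Tc)\ge\frac32\gamma_j$, if there is one. At the end it takes an index with the fewest errors on the first $m_1$ examples.

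Suppose that $p(\emptyset)\ge\gamma_0$ and that all estimates used are accurate within $\gamma_k/2$. If $p(T)\ge\gamma_{j-1}$, then $p(Tc)\ge2\gamma_j$ with probability at least $2\gamma_j$, because $p(T)=\mathbb E_c\,p(Tc)$. Every such $c$ passes the test, and every $c$ that passes has $p(Tc)\ge\gamma_j$. For large $m_3$, all segments therefore succeed with high probability. The final sequence has $p(T)>0$, so it is approved.

Fix such an $m_3$. The last phase has at most $(km_3+1)^k$ relevant subsequences, and it is independent of the first two phases. By Hoeffding's inequality, for large $m_1$ and $m_2$ the following hold with high probability: all estimates are accurate, and no hypothesis from the last phase with error above $\varepsilon$ passes the approval test. Moreover, each good sequence fails to be approved with probability tending to $0$ uniformly in $m_1\to\infty$. Markov's inequality then gives $p(\emptyset)\ge\gamma_0$ with high probability.

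All these bounds are independent of $L$ and $\mu$. Making the total failure probability at most $\varepsilon$ gives expected error at most $2\varepsilon$. ∎

## 3 The Limits of Collecting Cases

### 3.1 Motivation of the Construction

Fix a query, and consider the cases that a measure regards as most similar to it. Once these are stored, further examples cannot change the answer. We want a target that agrees with these cases and contradicts the answer.

One target has to do this for many queries at once. These queries then occur in the sample as correct precedents for one another, and a measure may prefer exactly such precedents. So the label of a query must be reversible again and again, with any $k$ chosen cases preserved each time. This has to be possible forever within a finite domain, while the VC dimension stays bounded independently of $k$.

The construction has three parts. *Schedules* allow any few past events to be preserved while only boundedly many are remembered. *Names* describe these events by finitely many letters. A *group* generated by the letters supplies many interchangeable queries.

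Several ingredients are borrowed. The rule for choosing levels follows the bounded time-stamps of *Israeli* and *Li* [IL93]. The dyadic windows resemble those used in [HS09]. The algebra without repeated letters is familiar from *Milnor's* work on link groups [Mil54]. We also use the theorem of *Erdős* [Erd63] that, for every $n$, some finite tournament has a common dominator for every set of at most $n$ vertices.

### 3.2 Schedules and Names

Fix integers $r\ge1$ and $D\ge2$. Binary words of equal length are compared by their numerical value. For a binary word $y$ with $|y|\le r$, let $\overline y$ be $y$ padded on the right with ones to length $r$.

If $|y|<r$ and $y$ has value $i$ (the empty word has value $0$), put

$$R_y=\{n\in\mathbb Z: n\equiv 2^i \bmod 2^{i+1}\},$$

$$\mathrm{st}_{y0}(n)=\max\{n'\in R_y:n'\le n\},\qquad \mathrm{st}_{y1}(n)=\mathrm{st}_{y0}(n)-2^{i+1}.$$

These are the starts of a short and a long window ending at $n$. Writing $\mathrm{age}_x(n)=n-\mathrm{st}_x(n)$, we have

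$$0\le \mathrm{age}_{y0}(n)<2^{i+1}\le \mathrm{age}_{y1}(n)<2^{i+2}. \tag{6}$$

**Definition 3**

A *schedule* is a finite sequence $j_1,j_2,\dots$ of *levels* from $\{1,\dots,r\}$. Step $t$ has level $j_t$ and leads from time $t-1$ to time $t$. There are counters $c_1,\dots,c_r$, all zero at time $0$. A step of level $j$ increments $c_j$ and resets $c_{j+1},\dots,c_r$ to zero. For $0\le j\le r$, a *$j$-block* is a maximal interval of times on which $c_1,\dots,c_j$ are constant.

For $s<t$, put $\mathrm{lev}(s,t)=\min\{j_{s+1},\dots,j_t\}$, and put $\mathrm{lev}(t,t)=r+1$. Time $s$ is *alive* at time $t\ge s$ **if and only if** $j_{t'+1}\ne\mathrm{lev}(s,t')$ for all $t'$ with $s\le t'<t$.

The *nodes* at time $t$ are the pairs $(t,x)$ with $x\in\{0,1\}^r$. Nodes at time $0$ have no parent. For $t>0$, let $j=j_t$ and $n=c_j(t)$, and let $x$ begin with $y\beta$, where $|y|=j-1$ and $\beta$ is a bit. The *parent* of $(t,x)$ is

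1. $(t-1,\overline{y\beta})$, if $n\notin R_y$;
2. $(t-1,\overline{y0})$, if $n\in R_y$ and $\beta=1$;
3. the parent, if any, of $(t_0,\overline y)$, if $n\in R_y$ and $\beta=0$. Here $t_0$ is the first time of the $(j-1)$-block of $t$.

Every node counts as its own ancestor. For $s\le t$, write $f_{t,s}(x)=x'$ if $(s,x')$ is an ancestor of $(t,x)$. This defines a partial map.

**Lemma 1**

(a) Nodes can be given ranks in $\{1,\dots,M\}$, with $M$ depending only on $r$, so that both the parent of $(t,x)$ and the node $(t,x-1)$, where they exist, have smaller rank than $(t,x)$.

(b) If $s\le t'\le t$, every ancestor at time $s$ of a node at time $t$ is an ancestor of some node at time $t'$.

(c) The map $f_{t,s}$ is non-decreasing, and its domain is a union of at most three intervals.

(d) If $s$ is alive at $t$, then $f_{t,s}(1^r)$ is defined.

**Proof:** The parent of $(t,x)$ depends only on the first $j_t$ bits of $x$. Rule 3 applies exactly when $\mathrm{st}_{y\beta}(n)=n$. Under rules 1 and 2, the parent is $(t-1,\overline{y\beta'})$ with

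$$\mathrm{st}_{y\beta'}(n-1)=\mathrm{st}_{y\beta}(n). \tag{7}$$

We first show the following.

$(*)$ *If the $j$-block of $t$ begins at $t_0$, then the latest ancestor of $(t,x)$ outside this block is the parent of $(t_0,x)$. One exists if and only if the other does.*

This is clear for $t=t_0$. For $t>t_0$, step $t$ has level greater than $j$. Under each rule, $(t,x)$ has the same ancestors outside the block as an earlier node of the block with the same first $j$ bits. The parent of a node at time $t_0$ depends only on these bits. Induction on $t$ proves $(*)$.

(a) Associate with $(t,x)$ the vector whose $j$-th entry is $\mathrm{age}_{x_1\cdots x_j}(c_j(t))$. Order these vectors lexicographically. By (6), their number is bounded in terms of $r$, and at a fixed time they increase strictly with $x$.

We claim that the vector of the parent is already smaller within its first $j=j_t$ entries. Under rules 1 and 2, the first $j-1$ entries are unchanged and the $j$-th drops by one, by (7). Under rule 3, $(t,x)$ and $(t_0,\overline y)$ share their first $j-1$ entries. If a parent exists, step $t_0$ has level less than $j$, so the claim follows by induction.

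(b) It suffices to show that the parent of $(t,x)$ is an ancestor of a node at time $t-1$. This is clear under rules 1 and 2. Under rule 3, apply $(*)$ to $(t-1,\overline y)$ and its $(j-1)$-block.

(c), (d) Let $s<t$. Put $j=\mathrm{lev}(s,t)$, $n=c_j(t)$, and $g=n-c_j(s)\ge1$. Let $t'<t$ be the last time of the $j$-block of $s$. Let $x$ begin with $y\beta$, where $|y|=j-1$.

Follow the ancestors of $(t,x)$ from one $j$-block to the preceding one, using $(*)$ and (7). If $\mathrm{age}_{y\beta}(n)<g$, rule 3 is met before time $t'$ is reached. The chain then ends or leaves the common $(j-1)$-block, and it misses $s$. Otherwise the chain reaches $(t',\overline{y\beta'})$, where $\mathrm{st}_{y\beta'}(n-g)=\mathrm{st}_{y\beta}(n)$. The partial map $y\beta\mapsto y\beta'$ is increasing, and

$$x\in\mathrm{dom}\,f_{t,s}\iff \mathrm{age}_{y\beta}(n)\ge g\ \text{ and }\ \overline{y\beta'}\in\mathrm{dom}\,f_{t',s}. \tag{8}$$

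In that case $f_{t,s}(x)=f_{t',s}(\overline{y\beta'})$. Monotonicity follows by induction on $t-s$. The same induction gives a second statement, which is trivial for $s=t$.

$(**)$ *For $l<\mathrm{lev}(s,t)$, the set of $v\in\{0,1\}^l$ with $\overline v\in\mathrm{dom}\,f_{t,s}$ is upward closed. If $s$ is alive at $t$, it is all of $\{0,1\}^l$.*

Indeed, for $x=\overline v$ we have $\beta=1$, and $y$ increases with $v$. The first condition in (8) is upward closed by (6). The second is upward closed by induction, since $j<\mathrm{lev}(s,t')$. If $s$ is alive at $t$, then level $j$ occurs only once after $s$, so $g=1$. Also $s$ is alive at $t'$, so both conditions always hold. This proves $(**)$, and (d) is the case $l=0$.

It remains to count intervals. Let $i_0\ge0$ be least with $2^{i_0+1}\ge g$, and let $i$ be the value of $y$.

- If $i<i_0$, then by (6) the first condition in (8) fails, except possibly for $i=i_0-1$ and $\beta=1$.
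- If $i\ge i_0$, it holds unless $\beta=0$ and $R_y$ meets $(n-g,n]$.

The sets $R_y$ with $i>i_0$ are pairwise disjoint and consist of multiples of $2^{i_0+1}\ge g$. At most one of them meets $(n-g,n]$. So the prefixes $y\beta$ satisfying the first condition form an upward closed set with at most two elements removed. Among these prefixes, the second condition is upward closed by $(**)$. At most three intervals remain. ∎

Fix a finite tournament in which any set of at most $2^M$ vertices has a common dominator. Its vertices are called *stamps*.

**Definition 4**

A *history* is a schedule together with a *colour* $e_t\in\{1,\dots,D\}$ for each time $t$. The *name* of a node is the term

$$\nu(t,x)=\bigl(\tau_t,\ e_t,\ \nu(\text{parent of }(t,x)),\ \nu(t,x-1)\bigr), \tag{9}$$

where missing components are **nil**. The stamp $\tau_0$ is fixed. The stamp $\tau_{t+1}$ is the first vertex of the tournament that dominates all stamps occurring in $\nu(t,1^r)$.

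The names $\nu(t,1^r)$ are called *letters*, and $G$ is the set of letters of all histories. A letter $b=\nu(t,1^r)$ determines the names $b[x]=\nu(t,x)$ through its last components. We say that $b$ *carries* these names.

For a name $u$, let $F(u)$ be the set of letters whose stamp dominates every stamp occurring in $u$.

By Lemma 1(a), names have nesting depth at most $M$. Hence $\tau_{t+1}$ exists, and all histories together produce only finitely many names.

The stamp and colour of a name are its first two components. Its ancestors are obtained by following third components. A letter has the same stamp and colour as the names it carries. One letter *dominates* another if its stamp does.

**Lemma 2**

(a) If $u$ is a subterm of $u'$, then $F(u')\subseteq F(u)$.

(b) If $u$ is a proper ancestor of $u'$, then every letter carrying $u'$ belongs to $F(u)$.

(c) Let $a,b\in G$ and $W\subseteq G$. The set of $x$ such that $b[x]$ has an ancestor $u$ carried by $a$ with $W\subseteq F(u)$ is a union of at most three intervals.

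**Proof:** Part (a) is immediate. For (b), let $u'=\nu(t,x)$ in some history. By Lemma 1(b), $u$ is a subterm of $\nu(t-1,1^r)$. So $\tau_t$ dominates all its stamps.

For (c), take a history with $b=\nu(t,1^r)$. If $f_{t,s}$ has non-empty domain, then Lemma 1(b) shows that $\tau_{s+1},\dots,\tau_t$ all dominate $\tau_s$. Thus at most one such time $s$ has the stamp of $a$. If there is none, the set is empty.

Otherwise, consider the $x'$ for which $a$ carries $\nu(s,x')$ and $W\subseteq F(\nu(s,x'))$. They form a downward closed set, because $\nu(s,x'-1)$ is the last component of $\nu(s,x')$. The set in question is its preimage under $f_{t,s}$, and Lemma 1(c) applies. ∎

### 3.3 Syntax and Semantics of the Target Languages

Let $q$ be a prime. A *monomial* is a finite sequence of distinct letters of $G$. The product of two monomials is their concatenation if no letter repeats, and $0$ otherwise. Linear combinations over $\mathbb F_q$ form a finite associative algebra. Its elements without constant term are nilpotent, so the elements with constant term $1$ form a finite group $\Gamma$.

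For $W\subseteq G$, the elements involving only letters of $W$ form a subgroup $\Gamma[W]$. For $a\in G$, the cosets $\{p(1+\lambda a):\lambda\in\mathbb F_q\}$ are called *$a$-lines*. They partition $\Gamma$ into sets of size $q$.

**Definition 5**

A point $p\in\Gamma$ is *attached* to a *centre* $z\in\Gamma$ at a name $u$ **if and only if**

$$z^{-1}p=g(1+\lambda a)\quad\text{for some } g\in\Gamma[F(u)],\ \lambda\ne0,\ \text{and } a \text{ carrying } u. \tag{10}$$

For a name $v$, let $L(z,v)$ be the set of pairs $(p,e)$ such that $p$ is attached to $z$ at an ancestor of $v$ of colour $e$.

For each triple $(r,D,q)$, identify $\Gamma\times\{1,\dots,D\}$ with a set of non-empty words, using disjoint sets for different triples. The class $\mathcal C^*$ consists of all resulting languages $L(z,v)$.

These languages are finite, so they are accepted by containment decision lists. To see this, list all non-empty words up to a length exceeding that of the longest member, longest first and with their correct labels, and append any node labelled $1$.

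In (10), the letters of $z^{-1}p$ are $a$ and those of $g$, and all of the latter dominate $a$. So $z^{-1}p$ determines $a$, which we call its *end letter*. It also determines $\lambda$ and $g$. The ancestors of $v$ have distinct stamps by Lemma 2(b), so $p$ is attached to $z$ at no more than one of them. In particular, at most one word $(p,e)$ belongs to $L(z,v)$ for each $p$.

Lemma 2(a) gives a rule for moving the centre:

$$\text{If } z^{-1}z'\in\Gamma[F(u)], \text{ the same points are attached to } z \text{ and } z' \text{ at each ancestor of } u. \tag{11}$$

**Lemma 3**

The VC dimension of $\mathcal C^*$ is at most 18.

**Proof:** A shattered set lies within one language, so we may fix $(r,D,q)$. Let $Q$ be a set of $n$ words.

Fix a centre $z'$ and a letter $b$. By the uniqueness in (10) and Lemma 2(c), a given word belongs to $L(z',b[x])$ for $x$ in a union of at most three intervals. Hence

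$$\text{the languages } L(z',b[x]),\ x\in\{0,1\}^r, \text{ have at most } 6n+1 \text{ traces on } Q. \tag{12}$$

We show that two words of a trace determine a suitable centre and letter. Let $P=L(z,v)\cap Q$ with $|P|\ge2$. Let $u$ be the latest ancestor of $v$ at which a point of $P$ is attached, and let $P_u$ be the part of $P$ attached there. Then $P=L(z,u)\cap Q$. By Lemma 2 and (11), any point of $P_u$ may replace $z$ at all proper ancestors of $u$.

*Case 1: $P_u$ consists of one word, with point $p$.* Take a word of $P\setminus P_u$ whose point $p'$ is attached at the latest possible ancestor $u'$. Then

$$P=P_u\cup(L(p,u')\cap Q),$$

and the end letter of $p^{-1}p'$ carries $u'$. By (12), there are at most $n(n-1)(6n+1)$ such traces.

*Case 2: $P_u$ has points $p=zg(1+\lambda a)$ and $p'=zg'(1+\lambda'a')$, written as in (10), with $(g,a)\neq(g',a')$.* Put

$$h=p^{-1}p'=(1-\lambda a)\,g^{-1}g'\,(1+\lambda'a').$$

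All letters of $g^{-1}g'$ dominate the common stamp of $a$ and $a'$. For every non-empty monomial $\omega$ not containing $a$, the coefficients of $h$ satisfy

$$h_{a\omega}=-\lambda h_\omega. \tag{13}$$

Some such $\omega$ has $h_\omega\ne0$. If $a'\ne a$, take $\omega=a'$. Otherwise take a non-empty monomial of $g^{-1}g'\ne1$.

It follows that the stamp of $a$ is the unique stamp among the letters of $h$ that is dominated by all the others. Among the letters of $h$ with this stamp, only $a$ begins a monomial of length at least two. So $h$ determines $a$, and then $\lambda$ by (13).

The pair $(p,p')$ therefore determines the centre $zg=p(1-\lambda a)$ and a letter carrying $u$. By (11), $P=L(zg,u)\cap Q$. Again there are at most $n(n-1)(6n+1)$ traces.

*Case 3: $|P_u|\ge2$, and all its points have the same $g$ and $a$.* Any two of them determine $a$ and the $a$-line $\Lambda$ through $zg$. Every point of $\Lambda$ except $zg$ is attached at $u$. So $P_u$ consists of the words of $Q$ that lie on $\Lambda$ and have the colour of $a$, with at most one exception. Given the two words, there are at most $n-1$ possibilities for $P_u$.

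Let $p$ be one of the two points. Then $P\setminus P_u$ arises from $L(p,u)\cap Q$ by deleting the words whose end letter relative to $p$ has the stamp of $a$. By (12), this case gives at most $\binom n2(n-1)(6n+1)$ traces.

Including the traces of size at most one, the total is at most

$$n+1+\tfrac12\,n(n-1)(n+3)(6n+1).$$

For $n=19$, this is $432650<2^{19}$. ∎

### 3.4 Case-Based Learning of the Target Languages

**Definition 6**

The *type* of a history with final time $t$ is the set

$$U=\{\nu(s,f_{t,s}(1^r)): s \text{ is alive at } t\}.$$

A case $((p,e),\ell)$ is *held* by $U$ at the centre $z$ **if and only if** $p$ is attached to $z$ at some $u\in U$, and $\ell=1$ exactly when $e$ is the colour of $u$.

Types are well defined by Lemma 1(d). A type consists of its *last letter* $b=\nu(t,1^r)$ and some ancestors of $b$. Hence every case held at $z$ is labelled correctly for $L(z,b)$. The number $\Theta$ of types is finite and does not depend on $q$.

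**Lemma 4**

Let $T$ be a set of fewer than $r$ cases, all held by one type at the centre $p$, and let $e$ be any colour. There is a type whose last letter $b$ has colour $e$ and which holds $T$ at every centre on the $b$-line through $p$.

**Proof:** Take a history of the given type, with final time $t$. The cases of $T$ are attached at names $u_s=\nu(s,f_{t,s}(1^r))$ for fewer than $r$ alive times $s$. Choose a level different from all the corresponding values $\mathrm{lev}(s,t)$. Append a step of this level with colour $e$, and let $b$ be the new letter.

All these times remain alive. The new type contains the names $u'_s=\nu(s,f_{t+1,s}(1^r))$. By Lemma 1(b) and (c), $f_{t+1,s}(1^r)\le f_{t,s}(1^r)$. Therefore every letter carrying $u_s$ carries $u'_s$, and $F(u_s)\subseteq F(u'_s)$. So the new type holds $T$ at $p$.

Finally, $b\in F(u'_s)$ by Lemma 2(b). By (11), the centre may be moved along the $b$-line. ∎

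**Theorem 3**

The class $\mathcal C^*$ has VC dimension at most 18 and is not learnable by collecting.

More precisely, let $k,J,m\ge1$ and $K=2J(J+1)k$. For every non-empty set $\Sigma$ of at most $J$ measures of arity $k$, there are $L\in\mathcal C^*$ and a finitely supported distribution $\mu$ such that

$$\mathbb E\,\min_{\sigma\in\Sigma}\mathrm{err}(S_m,\sigma)\ \ge\ \frac1{16\,(J+1)\,(K\ln(4K)+1)}. \tag{14}$$

**Proof:** The dimension bound is Lemma 3. Put

$$D=J+1,\qquad r=K+1,\qquad B=K\ln(4K)+1,\qquad N=\lfloor m/B\rfloor,$$

and choose a prime $q\ge(N+2)\Theta$. Assume first that $m\ge B$, so that $N\ge m/(2B)$.

*Step 1: cases that fix the answers at a point.* For $p\in\Gamma$, call a set of cases *$p$-admissible* if some type holds all its members at the centre $p$. There are finitely many such sets, including the empty set. Choose one that maximizes

$$\Phi_p(S)=\sum_{\sigma\in\Sigma}\ \sum_{e=1}^{D}\ \sum_{\ell=0}^{1}\sigma^*\bigl(S,((p,e),\ell)\bigr).$$

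For each summand, take a subset that attains the maximum in (1), and let $T_p$ be the union of these subsets. Then $|T_p|\le K$, and $T_p$ is again a $p$-admissible maximizer.

Every summand is non-decreasing in $S$. So no summand changes when $T_p$ is enlarged to another $p$-admissible set. Consequently, for every $p$-admissible $S\supseteq T_p$, every $\sigma\in\Sigma$, and every $e$,

$$(p,e)\in\mathbf L(S,\sigma)\iff(p,e)\in\mathbf L(T_p,\sigma). \tag{15}$$

There are more colours than measures. Hence some colour $e_p$ satisfies

$$\{e:(p,e)\in\mathbf L(T_p,\sigma)\}\ne\{e_p\}\quad\text{for all }\sigma\in\Sigma. \tag{16}$$

Apply Lemma 4 to $T_p$ and $e_p$, and call the resulting type $U_p$.

*Step 2: one target for many points.* Some type $U$ equals $U_p$ for at least $|\Gamma|/\Theta$ points $p$. Let $b$ be its last letter. Some $b$-line contains at least $q/\Theta\ge N+2$ of these points. Choose distinct ones $z,p_0,p_1,\dots,p_N$, and take $L=L(z,b)$ as the target. Each $e_{p_i}$ is the colour of $b$.

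Let $\mathcal S$ consist of all cases of $T_{p_1},\dots,T_{p_N}$, together with all words $(p_i,e)$ for $0\le i\le N$, labelled $1$ exactly when $e$ is the colour of $b$.

By Lemma 4, $U$ holds each $T_{p_i}$ at every centre on the line. Any point of the line is attached at $b$ to any other point of it. This has two consequences.

- $U$ holds all of $\mathcal S$ at $z$. So the labels in $\mathcal S$ are those of $L$.
- For $1\le i\le N$, every subset of $\mathcal S$ that contains no word $(p_i,e)$ is $p_i$-admissible.

*Step 3: the distribution.* For each $i=1,\dots,N$, give mass $1/(4mD)$ to every word $(p_i,e)$ and mass $\ln(4K)/m$ to every word of $T_{p_i}$. Masses are added if a word occurs in several of the sets $T_{p_i}$. None of their words lies on the line, since no point is attached to itself. The mass assigned is at most $NB/m\le1$. Put the remainder on $(p_0,1)$.

Call $i$ *spoiled* if $S_m$ contains $T_{p_i}$ and no word $(p_i,e)$. The first condition fails with probability at most $Ke^{-\ln(4K)}=1/4$. The second also fails with probability at most $1/4$. So each $i$ is spoiled with probability at least $1/2$.

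If $i$ is spoiled, then $S_m$ is a $p_i$-admissible superset of $T_{p_i}$. By (15) and (16), every $\sigma\in\Sigma$ misclassifies some word $(p_i,e)$. Hence the error of every measure is at least the number of spoiled indices divided by $4mD$, and

$$\mathbb E\,\min_{\sigma\in\Sigma}\mathrm{err}(S_m,\sigma)\ge\frac N{8mD}\ge\frac1{16BD}.$$

*Small samples.* Now let $m<B$. Take any $p\in\Gamma$ and any word $w$ outside $\Gamma\times\{1,\dots,D\}$. Give mass $1/(4mD)$ to each $(p,e)$ and the rest to $w$. With probability at least $3/4$, the case base is $\{(w,0)\}$.

Choose a colour as in (16) for this case base, and let $b$ be a letter of that colour. For the target $L(p(1+b),b)$, every measure then misclassifies some $(p,e)$. The expectation in (14) is at least $3/(16mD)\ge1/(16BD)$. ∎

## 4 Conclusions

Global similarity widens the scope of case-based learning considerably, but it does not make the collecting of cases a normal form for PAC learning. On $\mathcal C^*$, the best worst-case error attainable with one measure of arity $k\ge2$ lies between $\Omega(1/(k\log k))$ and $O(1/k)$ for every sample size $m\ge k$. By Section 2.1, the lower bound also applies to every deterministic procedure that retrieves at most $k$ cases per query, adaptively or not.

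The same class is learnable by an operationally incremental learner with a bounded case base. In the setting of [Jan93], learning fails because a declined case may be needed later. Here it fails because a stored case, although correctly labelled, may outrank all later evidence. Thus the ability to decline cases can be indispensable.

Three questions are left open. The first is whether the logarithm in (14) can be removed. The second is whether a fixed arity becomes universal when the maximum in (1) is replaced by a weighted sum, or when the measure is drawn at random after the distribution is fixed. The proof of Theorem 3 covers neither variant. The third is whether every PAC learnable class can be learned with a fixed arity by a learner that is incremental in both senses, with an unbounded case base as its only memory.

## References

[BEHW89] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

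[DKSS16] Malte Darnstädt, Thorsten Kiss, Hans Ulrich Simon, and Sandra Zilles. Order compression schemes. *Theoretical Computer Science*, 620:73–90, 2016.

[DPR24] Mason DiCicco, Vladimir Podolskii, and Daniel Reichman. Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740, 2024.

[Erd63] Paul Erdős. On a problem in graph theory. *Mathematical Gazette*, 47:220–223, 1963.

[GJLS97] Christoph Globig, Klaus P. Jantke, Steffen Lange, and Yasubumi Sakakibara. On case-based learnability of languages. *New Generation Computing*, 15(1), 1997.

[HLT22] Péter Hajnal, Zhihao Liu, and György Turán. Nearest neighbor representations of Boolean functions. *Information and Computation*, 285, 2022.

[HLW94] David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[HS09] Elad Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *Proc. of the 26th International Conference on Machine Learning*, 2009.

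[HS26a] Steve Hanneke and Amirreza Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

[HS26b] Steve Hanneke and Amirreza Shaeiri. Proper sample compression requires exponential size. arXiv:2612.44200, 2026.

[IL93] Amos Israeli and Ming Li. Bounded time-stamps. *Distributed Computing*, 6:205–209, 1993.

[Jan92] Klaus P. Jantke. Case based learning in inductive inference. In *Proc. of the 5th ACM Workshop on Computational Learning Theory*, pages 218–223, 1992.

[Jan93] Klaus P. Jantke. Types of incremental learning. In *AAAI Spring Symposium on Training Issues in Incremental Learning*, 1993.

[Lit88] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[LW86] Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

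[Mil54] John Milnor. Link groups. *Annals of Mathematics*, 59:177–195, 1954.

[MY16] Shay Moran and Amir Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.
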